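# Q-learning for Branching Markov Decision Processes: Arbitrary Schedules, Costs of Either Sign, and a Sharp Threshold for the Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn et al. showed that Q-learning converges on branching Markov decision processes (BMDPs) with positive costs, provided that the learning rates are square summable and every Q-value has a fixed minimal chance of being updated in each step. We remove these restrictions. For non-negative costs, we prove convergence to the optimal values, finite or infinite, under any update schedule, on every run on which the learning rates average the samples correctly. For positive costs we add a finite-time bound. For costs of either sign, we prove that Q-learning with rates $n^{-\alpha}$, $2/3<\alpha\le1$, converges whenever value iteration converges globally, even in two-player games. The threshold is exact: on a BMDP with one type, Q-learning diverges with positive probability for every $\alpha\le 2/3$. The Robbins–Monro conditions, which suffice for stochastic shortest path problems, therefore do not suffice in the presence of branching.

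## 1 Introduction

A branching Markov decision process describes a population of entities that evolve independently. A controller picks an action for an entity and pays a cost, and the entity is replaced by a random collection of offspring. The aim is to minimise the expected total cost. When the offspring distributions are unknown, Q-learning estimates the optimal costs from observed transitions.

Branching makes the analysis harder because the estimates for all offspring are added up. A single update can multiply an error, and the noise grows with the estimates. Positive costs at least keep the estimates above zero. This protection is lost as soon as a completed task earns a reward.

As an example, consider a job $q$ that can be completed for a profit of 1 (action $e$) or passed, at a cost of 1, to one of two contractors (actions $a$ and $a'$). A contractor usually disposes of the job, but occasionally returns many new ones:

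$$
q\xrightarrow{\;e\;}\epsilon\quad[-1],\qquad\qquad
q\xrightarrow{\;a,\,a'\;}\ \tfrac1{513}:q^{513}\ \text{ or }\ \tfrac{512}{513}:\epsilon\quad[1].
\tag{1}
$$

Here $\epsilon$ denotes no offspring. A contractor returns one job on average, so the optimality equations are those of a shortest path problem with two loops of cost 1. Value iteration solves them in finitely many steps from any starting point. Yet Q-learning with the rates $n^{-0.6}$ has a positive probability of diverging to $-\infty$ and preferring the contractors forever. With the rates $n^{-0.7}$ it converges almost surely. Both facts are instances of the results below.

### 1.1 Related work

Q-learning is due to Watkins [13]. Hahn, Perez, Schewe, Somenzi, Trivedi and Wojtczak [7] adapted it to BMDPs. They assume positive deterministic costs, finitely supported offspring distributions, and the Robbins–Monro conditions $\sum\lambda_t=\infty$, $\sum\lambda_t^2<\infty$. They also assume that updates are selected independently, with probabilities at least $p_{\min}>0$, and they note that the finite-time analysis of Even-Dar and Mansour [6] does not carry over. Their later work on single-exit recursive MDPs [8] allows both signs and any schedule that visits every pair infinitely often. However, it requires *every* strategy to terminate in finite expected time. The optimality equations for positive costs, including games, were analysed in [5].

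Tsitsiklis [12] proved convergence of asynchronous stochastic approximation for weighted maximum norm contractions, and for a class of monotone maps under the assumption that the iterates are bounded. Yu and Bertsekas [15] proved boundedness, under the Robbins–Monro conditions, for the stochastic shortest path problems of [1]. Yu [14] extended this to games. In these shortest path models an entity has at most one successor.

The exponent $2/3$ occurs as a sufficient condition in the work of Bravo and Cominetti [2] on synchronous iterations of nonexpansive maps with noise of bounded variance. For a variance that grows with the iterate, they use $\alpha>4/5$ and a pathwise growth bound. Our maps need not be nonexpansive in any norm, and our updates are asynchronous. For nonexpansive sample maps on a Hilbert space, square summability suffices [4]. Zhang, Huo, Chen and Xie [16] showed that nonsmooth contractive iterations with a constant rate $\lambda$ can have a bias of order $\sqrt\lambda$. A bias of this order drives our divergence result. Noise of infinite variance is studied in [10], and convergence of linear algorithms is derived from convergence of sample averages in [9].

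### 1.2 Summary of the results

Our convergence results concern the unmodified update rule of [7], and they allow the schedule to depend arbitrarily on the past.

- **Non-negative costs (Theorem 1).** Q-learning converges in every coordinate, whether its optimal value is finite or infinite. Costs may be zero or random, and offspring may be unbounded. Finite means suffice for the rates $1/n$. For bounded samples, all rates $n^{-\alpha}$ with $0<\alpha\le1$ work. This contains the convergence and divergence results of [7].
- **Finite time (Theorem 2).** For positive costs, we give an explicit polynomial bound on the time needed to reach relative error $\varepsilon$.
- **Costs of either sign (Theorem 3).** If value iteration has the same finite limit from all starting points and variances are finite, then Q-learning converges for non-increasing rates with $\sum\lambda_t=\infty$ and $\sum\lambda_t^{3/2}<\infty$. Non-terminating strategies and two players are allowed.
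- **Sharpness (Theorem 4).** This conclusion fails for every exponent $\alpha\le2/3$.

Theorems 3 and 4 are the main contribution.

## 2 Problem Definitions

### 2.1 Preliminaries

Inequalities, maxima and limits of vectors are taken coordinatewise. We write $x_S$ for the restriction of $x$ to a set $S$ of coordinates, $\mathbf 1$ for the all-ones vector, and $z^+=\max(z,0)$. We use the convention $0\cdot\infty=0$.

Polyhedra are closed. We use two standard facts about them: a linear projection of a polyhedron is a polyhedron, and a non-empty polyhedron is the sum of a polytope and its recession cone.

### 2.2 Branching Markov Decision Processes

**Definition 1.** A *branching game* consists of

- a finite set $P$ of *types*, each either *minimising* or *maximising*;
- a finite non-empty set $A(q)$ of *actions* for each type $q$;
- for each *pair* $i\in I=\{(q,a):q\in P,\ a\in A(q)\}$, a distribution $p_i$ of a cost and an offspring vector $(C,N)\in\mathbb R\times\mathbb N^P$, with finite means $c_i$ and $m_i$.

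It is a *BMDP* if all types are minimising. It has *non-negative costs* if $C\ge0$ almost surely under every $p_i$.

When action $a$ is applied to an entity of type $q$, a fresh sample $(C,N)$ is drawn from $p_{(q,a)}$. The cost $C$ is paid, and the entity is replaced by $N(r)$ entities of each type $r$. We call $r$ a *child* of $i$ if $m_i(r)>0$.

### 2.3 Strategies

The population is expanded one generation at a time. A *strategy* of the minimiser or the maximiser selects actions for the entities of that player's types, possibly using the history. It is *static* if the action depends only on the type. We measure total cost as the limit of the expected cost of the first $k$ generations.

## 3 Fixed Point Equations

For $x\in(-\infty,\infty]^I$, let $V(x)(q)$ be $\min_a x_{(q,a)}$ if $q$ is minimising, and $\max_a x_{(q,a)}$ otherwise. Define

$$T(x)_i=c_i+m_i\cdot V(x).$$

The map $T$ is monotone and continuous on $(-\infty,\infty]^I$. On $\mathbb R^I$ it is piecewise affine, with finitely many polyhedral pieces.

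By backward induction, $T^k(0)_{(q,a)}$ is the optimal expected cost of $k$ generations, starting from one entity of type $q$ with action $a$. We write $Q^*=\lim_kT^k(0)$ and $V^*=V(Q^*)$ when the limit exists.

**Lemma 1.** *Suppose that costs are non-negative.*

*(a) $Q^*$ exists in $[0,\infty]^I$, is a fixed point of $T$, and lies below every $x\ge0$ with $T(x)\le x$.*

*(b) Let $I_0=\{i:Q_i^*=0\}$, and let $x\geq0$ vanish on $I_0$. If $i\in I_0$, then $c_i=0$ and $V(x)(r)=0$ for every child $r$ of $i$.*

*Proof.* (a) The sequence $T^k(0)$ is non-decreasing and stays below every such $x$. Its limit is a fixed point by continuity.

(b) From $0=c_i+m_i\cdot V^*$ we get $c_i=0$ and $V^*(r)=0$. So some pair of $r$ lies in $I_0$ if $r$ is minimising, and all pairs of $r$ do if $r$ is maximising. ∎

As in [7], $V^*$ is the optimal expected total cost of a BMDP with non-negative costs. Indeed, every strategy pays at least $V(T^k(0))$ in $k$ generations. A static strategy that attains the minima in $V(Q^*)$ pays at most $V^*$, by induction on $k$.

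For costs of either sign we need an assumption.

**Definition 2.** A branching game is *well-posed* if $T^k(x)$ converges to the same finite vector $Q^*$ for all $x\in\mathbb R^I$.

In a well-posed game $T(Q^*)=Q^*$, and iterating $T$ gives

$$x\in\mathbb R^I\text{ and }x\le T(x)\quad\Longrightarrow\quad x\le Q^*.\tag{2}$$

The finite shortest path problems of [1] are well-posed. So is example (1), where $V(T(x))=\min(-1,1+V(x))$ and $Q^*=(-1,0,0)$.

For another example, take two minimising types $q,r$ that can each stop at cost $-1$, and add the rules $q\to qr$ and $r\to r$ at cost 2. Value iteration settles first on $r$ and then on $q$, so this BMDP is well-posed. The matrix of one affine piece of $T$ has unbounded powers, so $T$ is not nonexpansive in any norm.

In place of a norm, we use rays along which $T$ points downwards on some of the coordinates.

**Definition 3.** A *barrier* on a non-empty set $S\subseteq I$ consists of $u\in(-\infty,\infty]^I$, finite on $S$, a vector $w\in\mathbb R_{\ge0}^I$ with support $S$, and vectors $v\in\mathbb R^P$, $d\in\mathbb R^P_{\ge0}$. For every $i\in S$ we require

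$$V(u+sw)(r)\le v(r)+s\,d(r)\quad\text{for all }s\ge0\text{ and all children }r\text{ of }i,\tag{3}$$

$$c_i+m_i\cdot v<u_i\qquad\text{and}\qquad m_i\cdot d\le w_i.\tag{4}$$

The barrier is *strict* if $m_i\cdot d<w_i$ for all $i\in S$.

Non-negative costs yield strict barriers. For positive costs, the ray consists of the multiples of $Q^*$, which were already used in [7].

**Lemma 2.** *Suppose that costs are non-negative, and that the game is a BMDP or all $c_i$ are positive. Let $F=\{i:0<Q^*_i<\infty\}$ be non-empty. Then there are $\gamma\in[0,1)$ and a strict barrier on $F$ with $u=Q^*+w$, such that*

$$T(Q^*+sw)\le Q^*+\gamma sw\qquad\text{for all }s\ge0.\tag{5}$$

*Proof.* We first find finite vectors $w\geq0$, with support $F$, and $d\ge0$ such that

$$V(Q^*+sw)\le V^*+sd\quad(s\ge0),\qquad m_i\cdot d<w_i\quad(i\in F).\tag{6}$$

Note that $V^*$ is finite at every child of a pair in $F$.

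If all $c_i$ are positive, obtain $w$ and $d$ from $Q^*$ and $V^*$ by replacing infinite entries with 0. Then $Q^*+sw=(1+s)Q^*$, and $m_i\cdot d=w_i-c_i$ on $F$.

In a BMDP, let $\sigma(r)$ be an action attaining $V^*(r)$. Define an $F\times F$ matrix by $B_{ij}=m_i(r)$ if $j=(r,\sigma(r))$, and $B_{ij}=0$ otherwise. Then $Q_F^*=c_F+BQ^*_F$. Hence $B^kQ_F^*$ decreases to some $z\ge0$ with $Bz=z$.

Let $x$ equal $Q_F^*-z$ on $F$ and $Q^*$ elsewhere. On $F$ we have $T(x)_F\le c_F+Bx_F=x_F$. Elsewhere $T(x)\le T(Q^*)=Q^*=x$. Since $x\ge0$, Lemma 1(a) gives $x\ge Q^*$, so $z=0$. All entries of $Q^*_F$ are positive, so $B^k\to0$. We may therefore set $w_F=\sum_{k\ge0}B^k\mathbf 1$ and $d(r)=w_{(r,\sigma(r))}$. Then $m_i\cdot d=w_i-1$ on $F$, and (6) follows.

In both cases put $u=Q^*+w$, and put $v=V^*+d$ wherever this is finite and $v=0$ elsewhere. Then (3) holds, and $c_i+m_i\cdot v=Q_i^*+m_i\cdot d<u_i$ on $F$. Let $\gamma=\max_{i\in F}m_i\cdot d/w_i$. Inequality (5) holds on $F$ by (6), on $I_0$ by Lemma 1(b), and trivially where $Q^*$ is infinite. ∎

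In a well-posed game, we instead find a barrier inside any set of coordinates that threatens to escape to infinity.

**Lemma 3.** *Let the game be well-posed, and let $y\in(-\infty,\infty]^I$ satisfy $y\le T(y)$. Suppose that $J=\{i:y_i=\infty\}$ is non-empty. Then there is a barrier on some $S\subseteq J$ such that $u_j=\infty$ for $j\in J\setminus S$, and $u_j$ is a rational number greater than $y_j$ for $j\notin J$.*

*Proof.* Put $F=I\setminus J$, and write vectors as $(x_J,x_F)$.

*Step 1: freezing the finite coordinates.* For $i\in F$, the function $L\mapsto T(L\mathbf 1,y_F)_i$ is non-decreasing and eventually affine, and it tends to $T(y)_i\ge y_i$. It is therefore at least $y_i$ for large $L$. Fix $L>\max_iQ_i^*$ for which this holds for all $i\in F$. Consider the real solutions $(z,\delta)$ of

$$z\ge L\mathbf 1,\qquad\delta\ge0,\qquad z\le T(z,y_F+\delta\mathbf 1)_J+\delta\mathbf 1.$$

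There is no solution with $\delta=0$, because $(z,y_F)$ would contradict (2). The solutions form a finite union of polyhedra, so their projection to $\delta$ is closed. Hence some $\delta>0$ admits no solution either.

Choose a rational vector $b$ with $y_j<b_j\le y_j+\delta$ for $j\in F$, and set $g(z)=T(z,b)_J+\delta\mathbf 1$. Then

$$\text{no }z\in[L,\infty)^J\text{ satisfies }z\le g(z).\tag{7}$$

*Step 2: large points with $g(z)\le z$.* Take integers $R\ge K\ge L$. By Brouwer's theorem there is $z\in[K,R]^J$ with

$$z=\min\bigl(R\mathbf 1,\max(K\mathbf 1,g(z))\bigr).$$

By (7), some coordinate has $z_i>g(z)_i$, which forces $z_i=K$. Also $z\ge\min(R\mathbf 1,g(z))$. Let $R\to\infty$ along a subsequence on which $z$ converges in $[K,\infty]^J$. The limit $z^K$ has smallest entry $K$ and satisfies $g(z^K)\le z^K$.

*Step 3: a ray.* Some non-empty $S\subseteq J$ is the set of finite coordinates of $z^K$ for infinitely many $K$. Fix the coordinates in $J\setminus S$ at $\infty$ and those in $F$ at $b$. Each entry of $V$ is then either identically infinite or a real piecewise affine function of $z_S$. Thus

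$$\{z_S\in\mathbb R^S:g(z)_S\le z_S\}$$

is a finite union of polyhedra. One of them contains points whose smallest entry is arbitrarily large. As it is a polytope plus its recession cone, that cone contains a vector $w_S$ with all entries positive.

Let $u_S$ be a point of this polyhedron. Extend $u$ by $\infty$ on $J\setminus S$ and by $b$ on $F$, and extend $w$ by 0. Then

$$T(u+sw)_i+\delta\le u_i+sw_i\qquad(i\in S,\ s\ge0).\tag{8}$$

For each child $r$ of a pair in $S$, the function $s\mapsto V(u+sw)(r)$ is finite, non-decreasing and eventually affine. After moving $u$ along the ray, it equals $v(r)+s\,d(r)$ for all $s\ge0$, with $d(r)\ge0$. Put $v=d=0$ at the other types. Taking $s=0$ and $s\to\infty$ in (8) gives (4). ∎

## 4 Q-learning

Starting from $Q_0\in\mathbb R^I$, the algorithm computes

$$Q_{t+1}(i)=(1-\lambda_t(i))\,Q_t(i)+\lambda_t(i)\bigl(C_t(i)+N_t(i)\cdot V(Q_t)\bigr).\tag{9}$$

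Let $\mathcal F_t$ describe the history up to and including the choice of the rates $\lambda_t(i)\in[0,1]$. The sample $(C_t(i),N_t(i))$ is $\mathcal F_{t+1}$-measurable and has conditional distribution $p_i$ given $\mathcal F_t$. We discard the null event that some sample lies outside the support of its distribution.

A pair is *updated* in step $t$ if $\lambda_t(i)>0$. Otherwise its sample is not used. This model covers episodic exploration, random selection and synchronous updates. The samples used in successive updates of one pair are independent with distribution $p_i$, since each update is chosen before its sample is seen.

We speak of *polynomial rates with exponent $\alpha$* if every pair is almost surely updated infinitely often, and its $n$-th update uses the rate $n^{-\alpha}$.

For a fixed pair, the *running average* of a sequence $X_t$ is defined by $\bar X_0=0$ and $\bar X_{t+1}=(1-\lambda_t)\bar X_t+\lambda_tX_t$. If $\sum_t\lambda_t=\infty$, then

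$$z_{t+1}\le(1-\lambda_t)z_t+\lambda_tX_t\ \text{ for all }t\ge t_0\quad\Longrightarrow\quad\limsup_t\,(z_t-\bar X_t)\le0,\tag{10}$$

because $z_t-\bar X_t\le(z_{t_0}-\bar X_{t_0})\prod_{t_0\le s<t}(1-\lambda_s)$. The same holds with the inequalities reversed and $\liminf$ in place of $\limsup$.

**Definition 4.** A run of the algorithm is *averaging* if, for every pair $i$, we have $\sum_t\lambda_t(i)=\infty$, $\bar C_t(i)\to c_i$ and $\bar N_t(i)\to m_i$.

**Lemma 4.** *Almost every run is averaging in each of the following cases.*

*(a) For some $\beta\in(1,2]$, the samples have finite $\beta$-th moments, and almost surely $\sum_t\lambda_t(i)=\infty$ and $\sum_t\lambda_t(i)^\beta<\infty$ for all $i$.*

*(b) The rates are polynomial with exponent 1.*

*(c) The samples are bounded, and the rates are polynomial with exponent $\alpha\in(0,1]$.*

*Proof.* Fix a pair, and let $\xi_t$ be one coordinate of its sample minus the mean. It suffices to show $\bar\xi_t\to0$.

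(a) By Chow's theorem [3], a martingale with increments $\Delta_t$ converges almost surely on the event $\sum_t\mathbb E[|\Delta_t|^\beta\mid\mathcal F_t]<\infty$. So the tails $r_t=\sum_{s\ge t}\lambda_s\xi_s$ exist and tend to 0. The sequence $e_t=\bar\xi_t+r_t$ satisfies $e_{t+1}=(1-\lambda_t)e_t+\lambda_tr_t$, so it tends to 0 as well.

(b) This is the strong law of large numbers.

(c) After $n$ updates, the $j$-th sample has weight $j^{-\alpha}\prod_{l=j+1}^n(1-l^{-\alpha})$. The weights sum to 1. They are non-decreasing in $j$, since $(j+1)^\alpha-1\le j^\alpha$. Their squares therefore sum to at most $n^{-\alpha}$. Hoeffding's inequality and the Borel–Cantelli lemma finish the proof. ∎

The next lemma is a pathwise form of the monotonicity argument of Tsitsiklis [12]. It does not assume bounded iterates.

**Lemma 5.** *Consider an averaging run, and let $y\in(-\infty,\infty]^I$. If $\limsup Q_t\le y$, then $\limsup Q_t\le T(y)$. If $\liminf Q_t\ge y$, then $\liminf Q_t\ge T(y)$.*

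*Proof.* For the first claim, let $y'=y+\varepsilon\mathbf 1$ with $\varepsilon>0$, and let $i$ satisfy $T(y)_i<\infty$. Then $V(y')$ is finite at the children of $i$. Eventually $Q_t\le y'$, so the target in (9) is at most $C_t(i)+N_t(i)\cdot V(y')$. The running average of this bound tends to $T(y')_i$. Apply (10) and let $\varepsilon\to0$.

For the second claim, reverse the inequalities and use the finite vector $y'=\min(y-\varepsilon\mathbf 1,\varepsilon^{-1}\mathbf 1)$. ∎

## 5 Convergence of Q-Learning

We first show that the iterates cannot climb indefinitely along a barrier. With Lemma 2 this settles non-negative costs, and with Lemma 3 it settles costs of either sign. We then show that the extra condition on the rates in the second case cannot be avoided. That condition is:

> **(R)** Almost surely, for every pair $i$, the positive terms of $(\lambda_t(i))_t$ are non-increasing, $\sum_t\lambda_t(i)=\infty$, and $\sum_t\lambda_t(i)^{3/2}<\infty$.

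### 5.1 Boundedness along a barrier

We begin with a running average that is reflected at its mean. Under (R), the total amount cut off is finite.

**Lemma 6.** *Let $\lambda_t$ be the rates of one pair, and assume (R). Let $Y_t\ge0$ be $\mathcal F_{t+1}$-measurable, with conditional mean 1 and conditional variance at most $\nu^2$ given $\mathcal F_t$. Fix $t_1\in\mathbb N$, put $R_{t_1}=1$, and for $t\geq t_1$ define*

$$\tilde R_t=(1-\lambda_t)R_t+\lambda_tY_t,\qquad R_{t+1}=\min(1,\tilde R_t),\qquad\ell_t=(\tilde R_t-1)^+.$$

*Then $\sum_t\ell_t<\infty$ almost surely.*

*Proof.* Let $D_t=1-R_t\ge0$ and $\lambda=\lambda_t$. Then

$$D_{t+1}=\bigl((1-\lambda)D_t+\lambda(1-Y_t)\bigr)^+=(1-\lambda)D_t+\lambda(1-Y_t)+\ell_t.\tag{11}$$

Let $\mu_t$ be the last positive rate before step $t$, or 1 if there is none, and put

$$\Psi_t=\sqrt{D_t^2+\nu^2\mu_t}-D_t\ge0.$$

Suppose that $\lambda>0$, so that $\mu_{t+1}=\lambda\le\mu_t$. Let $h=\sqrt{D_t^2+\nu^2\lambda}\ge\nu\sqrt\lambda$. By the first expression in (11),

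$$
\begin{aligned}
\mathbb E[D_{t+1}^2+\nu^2\lambda\mid\mathcal F_t]&\le(1-\lambda)^2D_t^2+\nu^2\lambda^2+\nu^2\lambda\\
&=(1-\lambda)^2h^2+\nu^2(3\lambda^2-\lambda^3)\\
&\le\bigl((1-\lambda)h+2\nu\lambda^{3/2}\bigr)^2.
\end{aligned}
$$

The last step holds because the final square is at least $(1-\lambda)^2h^2+4\nu^2\lambda^2$. Jensen's inequality and the second expression in (11) give

$$\mathbb E[\Psi_{t+1}+\ell_t\mid\mathcal F_t]\le(1-\lambda)(h-D_t)+2\nu\lambda^{3/2}\le\Psi_t+2\nu\lambda^{3/2}.$$

If $\lambda=0$, then $\Psi_{t+1}=\Psi_t$ and $\ell_t=0$, so the outer inequality still holds.

By the Robbins–Siegmund theorem [11], a non-negative adapted process converges almost surely if its conditional expected increments are bounded above by an almost surely summable non-negative adapted sequence. Apply this to $\Psi_t+\sum_{t_1\le s<t}\ell_s$. ∎

The next proof follows the running maximum of the iterates, as does the boundedness proof for contractions in [12]. Lemma 6 takes the place of the contraction.

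**Lemma 7.** *Fix a barrier on $S$. Consider the averaging runs on which $Q_t\le u$ outside $S$ for all large $t$. The sequence $Q_t$ is bounded above on $S$*

*(a) on every such run, if the barrier is strict;*

*(b) on almost every such run, if (R) holds and the offspring have finite variances.*

*Proof.* Suppose that $Q_t\le u$ outside $S$ for $t\ge t_0$. For these $t$ define

$$M_t=\max_{t_0\le s\le t}\ \max_{i\in S}\ \frac{(Q_s(i)-u_i)^+}{w_i}.$$

Then $Q_t\le u+M_tw$. By (3), the target of $i\in S$ in (9) is at most

$$C_t(i)+N_t(i)\cdot v+M_t\,N_t(i)\cdot d.$$

To account for the last term, put $Z_{t_0}(i)=0$ and

$$Z_{t+1}(i)=(1-\lambda_t(i))Z_t(i)+\lambda_t(i)\,M_t\,N_t(i)\cdot d/w_i.$$

By (10) and (4), $\limsup_t(Q_t(i)-w_iZ_t(i))\le c_i+m_i\cdot v<u_i$. Hence there is $t_1\ge t_0$ such that

$$M_{t+1}\le\max\Bigl(M_t,\ \max_{i\in S}Z_{t+1}(i)\Bigr)\qquad(t\ge t_1).\tag{12}$$

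(a) As $M_t$ is non-decreasing and $N_t(i)\cdot d\ge0$, we have $Z_{t+1}(i)\le M_t\,\bar N_{t+1}(i)\cdot d/w_i$. The factor multiplying $M_t$ tends to $m_i\cdot d/w_i<1$. By (12), $M_t$ is eventually constant.

(b) For $i\in S$ let $Y_t(i)=1+(N_t(i)-m_i)\cdot d/w_i$. It has conditional mean 1, and $Y_t(i)\ge N_t(i)\cdot d/w_i\ge0$ by (4). Almost surely, the conclusion of Lemma 6 holds for all $i\in S$ and all starting times simultaneously. Let $R_t(i)$ and $\ell_t(i)$ be the processes started at $t_1$, and put

$$G_{t_1}=\max\Bigl(M_{t_1},\max_{i\in S}Z_{t_1}(i)\Bigr),\qquad G_{t+1}=G_t\prod_{i\in S}(1+\ell_t(i)).$$

The sequence $G_t$ is bounded, since each $\sum_t\ell_t(i)$ is finite.

We show by induction that $M_t\le G_t$ and $Z_t(i)\le G_tR_t(i)$. Both hold at $t_1$. If they hold at $t$, then

$$Z_{t+1}(i)\le G_t\tilde R_t(i)=G_t(1+\ell_t(i))R_{t+1}(i)\le G_{t+1}R_{t+1}(i).$$

As $R_{t+1}(i)\le1$, (12) gives $M_{t+1}\le G_{t+1}$. Thus $M_t$ is bounded. ∎

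### 5.2 Convergence for non-negative costs

**Theorem 1.** *Consider a BMDP with non-negative costs, or a branching game with non-negative costs and all $c_i>0$. Let $Q_0\ge0$ vanish wherever $Q^*$ does; for example, let $Q_0=0$. Then $Q_t\to Q^*$ in $[0,\infty]^I$ on every averaging run. In particular, $Q_t\to Q^*$ almost surely in each case of Lemma 4.*

*Proof.* All $Q_t$ are non-negative. Repeated use of Lemma 5 gives $\liminf Q_t\ge T^k(0)$ for every $k$, so $\liminf Q_t\ge Q^*$. This settles the infinite coordinates. By Lemma 1(b) and induction, every $Q_t$ vanishes on $I_0$.

It remains to treat the set $F$ of Lemma 2, if it is non-empty. Outside $F$ we have $Q_t\le Q^*=u$. By Lemma 7(a), there is $s\geq0$ with $\limsup Q_t\le Q^*+sw$. Lemma 5 and (5) then give $\limsup Q_t\le Q^*+\gamma^ksw$ for every $k$. ∎

In a BMDP, it follows that the static strategies that are greedy for $Q_t$ are optimal for all large $t$.

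The setting of [7] is a special case. There $I_0$ is empty, and random selection gives $\sum_t\lambda_t(i)=\infty$ by the conditional Borel–Cantelli lemma, so Lemma 4(a) applies with $\beta=2$.

The condition on $Q_0$ cannot be dropped: if the only rule is $q\to q$ at cost 0, the Q-value never changes. Some averaging hypothesis is also needed, since for $Q_0=0$ the Q-value of an action without offspring is exactly $\bar C_t$.

For positive costs the argument can be made quantitative, using epochs as in [6]. Divide time into *rounds*, each of which ends as soon as every pair has been updated in it.

**Theorem 2.** *Consider a branching game with non-negative costs, all $c_i>0$, and finite $Q^*$. Let $H=\max_iQ^*_i/c_i$, and let $b\geq1$ satisfy $C+N\cdot V^*\le bQ_i^*$ almost surely under each $p_i$. Fix $\varepsilon,\delta\in(0,1)$ and an integer $t_{\max}\ge1$. Start from $Q_0=0$, and let all updates use the same rate*

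$$0<\lambda\le\frac{\varepsilon^2}{768\,bH^2\ln(4|I|t_{\max}/\delta)}.$$

*With probability at least $1-\delta$, we have $(1-\varepsilon)Q^*\le Q_t\le(1+\varepsilon)Q^*$ at all times $t\le t_{\max}$ by which $\lceil1/\lambda\rceil\,\lceil4H\ln(1/\varepsilon)\rceil$ rounds are complete.*

For the largest permitted rate, this is $O(bH^3\varepsilon^{-2})$ rounds up to logarithmic factors, however fast the population grows under poor strategies.

*Proof.* Let $\eta=\varepsilon/(16H)$. Under $p_i$, the variables $C/Q_i^*$ and $N\cdot V^*/Q_i^*$ lie in $[0,b]$ and have means at most 1. Their variances are thus at most $b$.

After $n$ updates of $i$, the running average of either centred variable is a sum of independent terms bounded by $b\lambda$, with total variance at most $b\lambda$. (We may assume that all pairs continue to be updated after $t_{\max}$.) By Bernstein's inequality, it exceeds $\eta$ in absolute value with probability at most $2\exp(-\eta^2/(3b\lambda))$. By a union bound, with probability at least $1-\delta$ all $2|I|t_{\max}$ averages with $n\le t_{\max}$ lie in $[-\eta,\eta]$. We work on this event.

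Let $s<t\le t_{\max}$, $\theta\ge0$ and $\rho=\prod_{s\le j<t}(1-\lambda_j(i))$. The steps in $[s,t)$ contribute $\bar\xi_t-\rho\bar\xi_s\in[-2\eta,2\eta]$ to such an average $\bar\xi_t$. Thus, if $Q_j\le\theta Q^*$ for $s\le j<t$, unrolling (9) gives

$$\frac{Q_t(i)}{Q_i^*}\le\rho\,\frac{Q_s(i)}{Q_i^*}+(1-\rho)\Bigl(\theta+(1-\theta)\frac{c_i}{Q_i^*}\Bigr)+2(1+\theta)\eta.\tag{13}$$

If instead $Q_j\ge\theta Q^*$ for these $j$, the reverse inequality holds with the last term negated.

For the upper bound, take $s=0$ and $\theta=1+\varepsilon$. The right side of (13) is at most $\theta-\varepsilon/H+6\eta\le\theta$, so the bound follows by induction on $t$.

For the lower bound, suppose that $Q_j\ge(1-e)Q^*$ for $s\le j\le t_{\max}$, where $e\in[\varepsilon,1]$. This holds for $s=0$ and $e=1$. After $\lceil1/\lambda\rceil$ further rounds we have $\rho\le1/2$ for every pair, and from then on

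$$\frac{Q_t(i)}{Q_i^*}\ge1-e+\frac e{2H}-4\eta\ge1-\Bigl(1-\frac1{4H}\Bigr)e.$$

At most $\lceil4H\ln(1/\varepsilon)\rceil$ repetitions bring $e$ down to $\varepsilon$. ∎

### 5.3 Convergence for costs of either sign

**Theorem 3.** *Consider a well-posed branching game whose costs and offspring have finite variances. If (R) holds, then $Q_t\to Q^*$ almost surely, for every $Q_0\in\mathbb R^I$.*

*Proof.* For each non-empty $S\subseteq I$ and each vector in $(\mathbb Q\cup\{\infty\})^{I\setminus S}$, fix one barrier on $S$ whose $u$ has these entries outside $S$, if such a barrier exists. This is a countable family. By Lemmas 4(a) and 7(b), almost every run is averaging and satisfies the implication of Lemma 7 for all barriers in the family. Fix such a run.

Let $y=\max(\limsup Q_t,Q^*)$. Lemma 5 gives $\limsup Q_t\le T(y)$, and $Q^*=T(Q^*)\le T(y)$. Hence $y\le T(y)$.

Suppose that $y$ has an infinite entry. By Lemma 3, our family contains a barrier on a set $S$ of infinite coordinates of $y$, such that every $j\notin S$ has $u_j=\infty$ or $u_j>y_j$. So eventually $Q_t\le u$ outside $S$. By Lemma 7, $Q_t$ is bounded above on $S$, a contradiction.

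Therefore $y$ is finite, and (2) gives $\limsup Q_t\le Q^*$.

Now negate all costs and exchange minimising and maximising types. The resulting game has the operator $x\mapsto-T(-x)$, so it is well-posed with value $-Q^*$. Its iterates are $-Q_t$. The bound just proved yields $\liminf Q_t\ge Q^*$ almost surely. ∎

*Remark.* Suppose that the largest expected number of steps $w_i$ until extinction, starting from pair $i$, is finite for every $i$. This is the kind of termination assumption made in [8]. With $d(r)=\max_aw_{(r,a)}$ we have $m_i\cdot d=w_i-1$. So $T$ is a contraction in the $w$-weighted maximum norm, and (6) holds with $F=I$, both for the game and for its negation. Lemmas 7(a) and 5 then give convergence on every averaging run, as in Theorem 1. Condition (R) and finite variances are not needed in this case.

### 5.4 Divergence

We return to example (1). It satisfies the usual shortest path conditions of [1, 15]: one static strategy terminates immediately, and the others have expected total cost $+\infty$.

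The idea is that the estimates for $a$ and $a'$ differ by a relative amount of order $\sqrt{\lambda_t}$. Taking their minimum turns this fluctuation into a relative drift of order $\lambda_t^{3/2}$ per step. Once the estimates are very negative, this drift outweighs the cost of the action.

**Theorem 4.** *Let $0<\alpha\le2/3$. Run Q-learning on the well-posed BMDP (1) from $Q_0=0$, updating all three pairs in each step with independent samples and the rate $\lambda_t=(t+1)^{-\alpha}$. With positive probability, $V(Q_t)\to-\infty$.*

*Proof.* For $t\ge1$ we have $Q_t(e)=-1$. Put $X_t=1-Q_t(a)$, $X_t'=1-Q_t(a')$ and

$$W_t=-V(Q_t)=\max(1,X_t-1,X_t'-1).$$

Then $X_1=X_1'=0$, and

$$X_{t+1}=(1-\lambda_t)X_t+\lambda_tN_tW_t,\qquad X'_{t+1}=(1-\lambda_t)X'_t+\lambda_tN'_tW_t.$$

The variables $N_t,N_t'\in\{0,513\}$ are independent, with mean 1 and variance 512. Both $X_t$ and $X'_t$ stay non-negative. Define

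$$U_t=\frac{X_t+X_t'}2,\quad D_t=\frac{X_t-X_t'}2,\quad\kappa_t=8\sqrt{\lambda_t},\quad\Phi_t=U_t+\frac12\sqrt{D_t^2+\kappa_t^2U_t^2}.$$

As $|D_t|\le U_t$, we have $U_t\le\Phi_t\le2U_t$ for large $t$.

*Step 1: the drift of $\Phi_t$.* Condition on $\mathcal F_t$ and assume $\Phi_t\ge t$. We drop the index $t$. All asymptotic notation refers to $t\to\infty$ and is uniform over such states and over the samples.

For large $t$ we have $U\ge t/2$ and $W=U+|D|-1$. The increments are

$$\Delta U=\lambda(|D|-1)+\lambda W\xi,\qquad\Delta D=-\lambda D+\lambda W\zeta,$$

where $\xi=(N+N')/2-1$ and $\zeta=(N-N')/2$. These two variables are bounded and uncorrelated, with mean 0 and variance 256. Both increments are $O(\lambda U)$.

Let $z=(D,\kappa U)$ and $h=(\Delta D,\kappa\Delta U)$. Write the Euclidean norm of $z$ as $\|z\|=\kappa Ur$, so that $r\ge1$ and $|D|=\kappa U\sqrt{r^2-1}$. Since $\|h\|/\|z\|=O(\sqrt\lambda)$, Taylor's theorem gives

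$$\|z+h\|=\|z\|+\frac{z\cdot h}{\|z\|}+\frac{\det(z,h)^2}{2\|z\|^3}+O\Bigl(\frac{\|h\|^3}{\|z\|^2}\Bigr).$$

The remainder is $O(\lambda^2U)$. For the linear term,

$$\frac{\mathbb E[z\cdot h]}{\|z\|}=\frac{-\lambda D^2+\lambda\kappa^2U(|D|-1)}{\|z\|}\ge-\lambda|D|-\lambda\kappa.$$

For the quadratic term, $\det(z,h)=\kappa(D\,\Delta U-U\,\Delta D)$ has variance $256\kappa^2\lambda^2W^2(D^2+U^2)$. For large $t$ we have $W^2\ge U^2/2$, so this is at least $128\kappa^2\lambda^2U^4$. Using $\kappa^2=64\lambda$,

$$\frac{\mathbb E[\det(z,h)^2]}{2\|z\|^3}\ge\frac{64\lambda^2U}{\kappa r^3}=\frac{\lambda\kappa U}{r^3}.$$

Finally, replacing $\kappa_t$ by $\kappa_{t+1}$ changes $\Phi$ by $O(U\sqrt\lambda/t)$. Because $\lambda t\to\infty$ and $U\ge t/2$, each of $U\sqrt\lambda/t$, $\lambda^2U$ and $\lambda$ is $o(\lambda^{3/2}U)$. Adding up, we obtain

$$\mathbb E[\Delta\Phi]\ge\frac{\lambda\kappa U}2\Bigl(\sqrt{r^2-1}+r^{-3}\Bigr)-o(\lambda^{3/2}U).$$

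With $x=\sqrt{r^2-1}$, the bracket is $x+(1+x^2)^{-3/2}$. This function equals 1 at $x=0$. It is non-decreasing, since $(1+x^2)^{5/2}\ge1+\frac52x^2\ge3x$. Consequently

$$\mathbb E[\Delta\Phi]\ge(4-o(1))\lambda^{3/2}U\ge(2-o(1))\lambda^{3/2}\Phi.$$

*Step 2: a supermartingale.* We have $\Delta\Phi=O(\lambda\Phi)$. So $\Phi_{t+1}>0$ for large $t$, and $\Phi_t/\Phi_{t+1}=1-\Delta\Phi/\Phi_t+O(\lambda^2)$. The assumption $\alpha\le2/3$ gives $\lambda^{3/2}\ge1/(t+1)$. Hence $\mathbb E[\Phi_t/\Phi_{t+1}]\le1-1/(t+1)$ for large $t$. In other words, there is a deterministic $t_*$ such that

$$\mathbb E\Bigl[\frac{t+1}{\Phi_{t+1}}\Bigm|\mathcal F_t\Bigr]\le\frac t{\Phi_t}\qquad\text{whenever }t\ge t_*\text{ and }\Phi_t\ge t.\tag{14}$$

*Step 3: escape.* As long as all samples $N_t,N'_t$ equal 513, we have $X_t=X_t'$ and $X_2>0$. Since $W_t\ge X_t/2$, we also have $X_{t+1}\ge(1+\lambda_t)X_t$. As $\alpha<1$, this sequence grows faster than any polynomial. So there is $t_0\ge t_*$ such that the event $\Phi_{t_0}\ge2t_0$ has positive probability.

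Condition on this event, and stop the process $t/\Phi_t$ at the first time $t\ge t_0$ with $\Phi_t<t$. By (14), the stopped process is a non-negative supermartingale that starts at or below $1/2$. It exceeds 1 with probability at most $1/2$. Thus, with positive probability, $\Phi_t\ge t$ for all $t\ge t_0$. On this event $V(Q_t)\le1-U_t\le1-t/2$. ∎

**Corollary 1.** *Let $\alpha\in(0,1]$, and consider Q-learning from $Q_0=0$ with polynomial rates of exponent $\alpha$, on BMDPs with deterministic costs and finitely supported offspring distributions.*

*(a) For every $\alpha$, it converges almost surely to $Q^*$ on all such BMDPs with non-negative costs, under all schedules.*

*(b) It converges almost surely to $Q^*$ on all such well-posed BMDPs, under all schedules, if and only if $\alpha>2/3$.*

*Proof.* Part (a) follows from Theorem 1 and Lemma 4(c). For (b), condition (R) holds when $\alpha>2/3$, so Theorem 3 applies. Theorem 4 covers the remaining exponents. ∎

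In example (1), $T$ is monotone, is nonexpansive in the maximum norm, and has a unique fixed point. The conditional variance of the noise is $O(1+\|Q_t\|^2)$. Taking $1/2<\alpha\le2/3$ shows that these properties and the Robbins–Monro conditions do not imply bounded iterates. So the boundedness assumption in the monotone convergence theorem of [12] cannot be removed in general, and the theorem of [15] does not extend to branching.

## 6 Conclusion

With non-negative costs, Q-learning for BMDPs needs only that its rates average the samples correctly. With costs of either sign, global convergence of value iteration is enough, provided that the rates decay fast enough. For polynomial rates the dividing exponent is exactly $2/3$, although exponents above $1/2$ suffice for shortest path problems with the same optimality equations.

We have not determined the exact condition for general rate sequences, and our finite-time bound is limited to positive costs. Both questions remain open here.
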